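# Exact Minimax and Adaptive Risks for Multivariate Fourier Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Walker (2020) bound the bias and variance of the Fourier kernel estimator for densities on $\mathbb R^d$ whose Fourier transform is at most a multiple of $\prod_j(1+|s_j|^\beta)^{-1}$. Under the same assumption, we find the minimax pointwise and integrated rates, in which the power of the sample size does not depend on $d$. For uniform loss, we determine the exact asymptotic minimax risk in every dimension. We also construct one data-driven estimator that attains the smallest constant compatible with adaptation, on all these classes at once. Both constants involve the least concave majorant of the distribution function of the largest uniform spacing, and they change form at dimension three.

## 1. Introduction

Inverting a truncated empirical characteristic function is a long-established way to estimate a density; see Davis (1975). In one dimension only a cutoff has to be chosen. In several dimensions the shape of the retained set of frequencies matters as well.

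Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on $\mathbb R^d$. For a bounded symmetric set $A$, the Fourier integral theorem suggests the estimator
$$\widehat f_{n,A}(x)=\frac1{n(2\pi)^d}\sum_{l=1}^n\int_A\cos\big(s^\top(x-X_l)\big)\,ds .$$
Ho and Walker (2020) take $A=[-R,R]^d$, which gives a product of Fourier (sinc) kernels. Suppose that
$$|\widehat p(s)|\le\Phi(s):=L\prod_{j=1}^d(1+|s_j|^\beta)^{-1},\qquad\beta>1.\tag{1}$$
Their Theorem 1(b) bounds the bias by $CR^{1-\beta}$ and the variance by $\|p\|_\infty R^d/(\pi^dn)$. The resulting mean squared error is of order $n^{-2(\beta-1)/(2(\beta-1)+d)}$. Their Theorem 2(b) is the uniform version, on a bounded domain and with an extra logarithm.

The level sets of $\Phi$ resemble hyperbolic crosses, a standard tool for functions of mixed smoothness (Dũng, Temlyakov and Ullrich, 2018). In statistics, mixed smoothness has been studied by Neumann (2000), Akakpo (2016), Cleanthous, Georgiadis and Porcu (2019) and Ding et al. (2020). These papers obtain rates for integral-type losses, up to constants or logarithms. Adaptive Fourier estimators for anisotropic classes are given by Comte and Lacour (2013) and Ammous, Dedecker and Duval (2023), again at the level of rates.

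Exact constants for uniform loss are known for Hölder classes: see Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999) for densities, and Bertin (2004) for the anisotropic case. The closest work to ours is Tsybakov (1998), who finds the exact adaptive uniform risk on univariate Sobolev classes in white noise. Pointwise counterparts are due to Butucea (2001) and Klemelä and Tsybakov (2001). In these results the extremal kernel is a rescaling of one fixed function. A hyperbolic cross instead combines a growing number of differently shaped boxes. For mixed smoothness, exact uniform constants are available in noiseless approximation (Cobos, Kühn and Sickel, 2015), but we know of none in a statistical model.

**Contribution.** Theorem 1 replaces the bounds of Ho and Walker by bounds that are minimax optimal, including the logarithms. The use of a cross there is classical, and the theorem serves as a benchmark. The main results are Theorems 2 and 3. They give the exact minimax and exact adaptive constants for uniform loss over all of $\mathbb R^d$, for every $d\ge1$ and $\beta>1$, with no tail or support condition.

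Several ideas are borrowed. The link with optimal recovery is due to Donoho (1994). Concave majorants play a similar role in random energy models (Bovier and Kurkova, 2004), and the noise on a cross resembles the nonhierarchical model of Bolthausen and Kistler (2006). Our adaptive rule combines block thresholding (Hall, Kerkyacharian and Picard, 1998) with penalized selection (Barron, Birgé and Massart, 1999). The lower bounds use truncated second moments (Ingster and Suslina, 2003) and the superefficiency argument of Lepski (1990) and Brown and Low (1996).

**Organization.** Section 2 states the results and Section 3 evaluates them in examples. Section 4 contains the main proofs, Section 5 a discussion, and Appendix A the remaining proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\nu(ds)=(2\pi)^{-d}ds$ and $\widehat p(s)=\int e^{\mathrm is^\top x}p(x)\,dx$. For a real even function $h$, put $K_h(x)=\int h(s)\cos(s^\top x)\,d\nu$, so that $\|K_h\|_2^2=\int h^2d\nu$. For vectors, $a\le b$, $a\vee b$, $a\wedge b$ and $a_+$ are coordinatewise, and $|a|=\sum_j|a_j|$. Positive constants $c,C$ depend only on fixed parameters such as $d,\beta,L,M,q$. All $o(\cdot)$ terms are uniform in $x$ and in $p$ over the class considered.

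## 2. Hyperbolic Fourier density estimator

We work with the upper-ordinary smooth densities of Ho and Walker.

**Definition 1.** For $\beta>1$, $L\ge1$ and $M>0$, let $\mathcal P=\mathcal P(\beta,L,M)$ be the set of densities satisfying (1) and $\|p\|_\infty\le M$.

Since $\widehat p$ is integrable, we take $p$ continuous. By Pólya's criterion, $\prod_j(1+a|s_j|)^{-\beta}$ is a characteristic function, and its density lies in $\mathcal P$ for large $a$. So $\mathcal P$ is nonempty. Lowering $M$ if necessary, which does not change the class, **we assume throughout that $M=\sup_{p\in\mathcal P}\|p\|_\infty$**. Put
$$r=\frac{\beta-1}{2\beta-1},\qquad\Pi(s)=\prod_{j=1}^d\max(1,|s_j|),\qquad H_R=\{\Pi\le R\},\qquad V(R)=\nu(H_R).$$

### 2.1 Risk analysis with a fixed cross

**Theorem 1.** (a) For $p\in\mathcal P$, $R\ge1$ and every $x$,
$$\big|\mathbb E\widehat f_{n,H_R}(x)-p(x)\big|\le\frac{C(1+\log R)^{d-1}}{R^{\beta-1}},\qquad\operatorname{var}\widehat f_{n,H_R}(x)\le C\|p\|_\infty\frac{R(1+\log R)^{d-1}}n .$$

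(b) For every $x$, with infima over all estimators,
$$\inf_{\bar f}\sup_{p\in\mathcal P}\mathbb E\big(\bar f(x)-p(x)\big)^2\asymp n^{-2r}(\log n)^{2(1-r)(d-1)},$$
$$\inf_{\bar f}\sup_{p\in\mathcal P}\mathbb E\|\bar f-p\|_2^2\asymp n^{-1+\frac1{2\beta}}(\log n)^{d-1}.$$
The estimator $\widehat f_{n,H_R}$ attains these rates with $R^{2\beta-1}=n(\log n)^{d-1}$ and $R^{2\beta}=n$, respectively.

Section 4.1 proves the upper bounds and Appendix A.2 the lower bounds.

For $d\ge2$, no choice of cube achieves the pointwise rate. For the Pólya density above, the cube estimator at $x=0$ has bias of exact order $R^{1-\beta}$ and variance of exact order $R^d/n$ as $R\to\infty$.

### 2.2 Exact minimax risk under uniform loss

For $q\ge1$, define
$$\mathcal R_q(\bar f)=\sup_{p\in\mathcal P}\big(\mathbb E_p\|\bar f-p\|_\infty^q\big)^{1/q},$$
$$\psi_n=\frac{\beta L^{1-2r}}{\beta-1}\left(\frac{dM\log n}{\beta n}\right)^{r}\left(\frac{(\log n)^{d-1}}{\pi^d(d-1)!\,(2\beta-1)^{d-1}}\right)^{1-r}.$$
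Let $U$ be uniform on the simplex $\Delta=\{v\in[0,1]^d:\sum_jv_j=1\}$, and let $F(t)=\mathbb P(\max_jU_j\le t)$. For $\varrho\ge0$, let $G_\varrho$ be the least concave majorant of $F$ on $[-\varrho,1]$, and set
$$\Gamma(\varrho)=\int_{-\varrho}^1G_\varrho'(t)^{1-r}\,dt .$$

**Theorem 2.** For every $d\ge1$, every class $\mathcal P(\beta,L,M)$ and every $q\ge1$,
$$\lim_{n\to\infty}\psi_n^{-1}\inf_{\bar f}\mathcal R_q(\bar f)=\tfrac12\,\Gamma(0).$$

The optimal estimator is constructed in the proof, in Section 4.3.

Here is an informal reading of the constant. Give each frequency outside $H_1$ the *direction* $v(s)\in\Delta$ defined by
$$v_j(s)=\frac{\log\max(1,|s_j|)}{\log\Pi(s)},$$
and put $v_j=1/d$ on $H_1$. On a large cross $H_N$ the direction is nearly uniform, so a fraction of about $F(t)$ of the cross lies in $[-N^t,N^t]^d$. These frequencies resolve only about $N^{dt}$ locations, which limits the energy that an undetectable spike can carry on them. There is one constraint for each $t$, and the concave majorant identifies those that bind. The factor $\frac12$ comes from hedging between the presence and the absence of such a spike.

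### 2.3 Exact adaptive risk

We now select the frequencies from the data, separately at each $x$. Fix integers $J=J_n\to\infty$ with $J=o(\log\log n)$. Put $\ell=\lceil e^{4J}\rceil$ and $R_i=e^{i/J}$, and let $I$ be the largest integer with $R_I\le ne^{-\sqrt{\log n}}$.

The *cell* of level $i\ge1$ and shape $k\in[\ell]^d$ is
$$\big\{s:\ R_{i-1}<\Pi(s)\le R_i,\ \ \max(1,\lceil\ell v_j(s)\rceil)=k_j\text{ for all }j\big\}.$$
Cells of measure zero are ignored. Let $\mathcal W_i$ be the family of cells with level in $(i-2J^2,i]$. For $b\in\{0,\dots,\ell\}^d$, let $\mathcal B_b$ be the family of cells with shape $k\le b$. For a cell $Q$ and a family $\mathcal A$, put
$$Y_Q(x)=\nu(Q)^{-1/2}\widehat f_{n,Q}(x),\qquad\|y\|_{\mathcal A}^2=\sum_{Q\in\mathcal A}y_Q^2 .$$

**Algorithm 1.**

1. Compute $\widehat M=\|\widehat f_{n,H_{\sqrt n}}\|_\infty+3/J$ and
$$\operatorname{pen}_i(b)=\frac{2\widehat M\log R_i}n\Big(\frac{|b|}\ell+\frac q2\,\mathbf 1\{b\ne0\}\Big).$$
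2. For each $x$ and $i\in[I]$, let $\widehat b_i(x)$ be the lexicographically first maximizer of $\|Y(x)\|^2_{\mathcal W_i\cap\mathcal B_b}-\operatorname{pen}_i(b)$.
3. *Keep* a cell at $x$ if it belongs to $\mathcal W_i\cap\mathcal B_{\widehat b_i(x)}$ for some $i\in[I]$, and *discard* it otherwise.
4. Output $\widetilde f_n(x)=\widehat f_{n,H_1}(x)+\sum_{Q\text{ kept at }x}\widehat f_{n,Q}(x)$.

The algorithm uses none of $\beta,L,M$.

**Theorem 3.** Let $d\ge1$ and $q\ge1$.

(a) On every class $\mathcal P(\beta,L,M)$,
$$\lim_{n\to\infty}\psi_n^{-1}\mathcal R_q(\widetilde f_n)=\Gamma\Big(\frac q{2d}\Big).$$

(b) Suppose estimators $\bar f_n$ satisfy $\mathcal R_q(\bar f_n)=O(\psi_n)$ on every class. Then on every class,
$$\liminf_{n\to\infty}\psi_n^{-1}\mathcal R_q(\bar f_n)\ge\Gamma\Big(\frac q{2d}\Big).$$

Section 4.4 gives the proof. No rate-adaptive estimator can therefore improve on the constant of $\widetilde f_n$ on even one class. The exact price of adaptation is the factor $2\Gamma(q/(2d))/\Gamma(0)$.

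## 3. Illustrations

**Example 1.** Every location mixture of a product of standard Laplace densities satisfies (1) with $\beta=2$ and $L=1$. For $d=4$, the mean squared error of the cube estimator over this class is of order $n^{-1/3}$. The minimax rates are $n^{-2/3}(\log n)^4$ at a point and $n^{-3/4}(\log n)^3$ for integrated squared error.

**Example 2.** For $d=1$, $F(t)=\mathbf 1\{t\ge1\}$. For $d=2$, $F(t)=(2t-1)_+$. In both cases $G_\varrho$ is affine and $\Gamma(\varrho)=(1+\varrho)^r$. The minimax uniform risk is asymptotic to $\psi_n/2$, and adaptation costs a factor $2(1+q/(2d))^r$.

**Example 3.** For $d\ge3$ and $t\ge1/2$, $F(t)=1-d(1-t)^{d-1}$. This exceeds the chord near $t=1$, so $G_\varrho$ is not affine, and Jensen's inequality gives $\Gamma(\varrho)<(1+\varrho)^r$. For $d=3$, the tangent from the origin touches $F$ at $t_*=\sqrt{2/3}$, and
$$\Gamma(0)=(6-2\sqrt6)^{1-r}\Big(t_*+\frac{1-t_*}{2-r}\Big).$$

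**Example 4.** For $d\ge2$ we have $1-G_0(t)\le de^{-(d-1)t}$. Cut $[0,1]$ at the points $(\log d+l)/(d-1)$, $l=0,1,\dots$, and apply Hölder's inequality on each piece. This gives
$$\Gamma(0)\le\frac{(\log d)^r+3}{(d-1)^r}.$$
Thus the factor $d^r$ in $\psi_n$ is reduced to $O((\log d)^r)$ in the minimax risk.

## 4. Proofs

### 4.1 Proof of the upper bounds in Theorem 1

Consider the region where $|s_j|>1$ exactly for $j$ in a given set of $k\ge1$ indices, and substitute $|s_j|=u^{v_j}$ for these indices. The image of $\nu$ under $(\Pi,v)$ is the product of $\pi^{-d}(\log u)^{k-1}du/(k-1)!$ on $(1,\infty)$ and the uniform law on the corresponding face of $\Delta$. Also $V(1)=\pi^{-d}$. Hence $V(R)\asymp R(1+\log R)^{d-1}$ for $R\ge1$, and
$$V(R)\sim\frac{R(\log R)^{d-1}}{\pi^d(d-1)!},\qquad\int_{\Pi>R}\Pi^{-\alpha}d\nu\le C_\alpha R^{-\alpha}V(R)\quad(\alpha>1).\tag{2}$$
If $\chi$ is bounded and $|\gamma(u)|\le C\min(1,u^{-\beta})$, dominated convergence also gives
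$$\lim_{N\to\infty}\frac1{V(N)}\int\gamma(\Pi/N)\,\chi(v)\,d\nu=\mathbb E\chi(U)\int_0^\infty\gamma(u)\,du.\tag{3}$$

By Fourier inversion, the bias is at most $\int_{\Pi>R}\Phi\,d\nu$. The variance is at most $\|p\|_\infty\|K_{\mathbf 1_{H_R}}\|_2^2/n=\|p\|_\infty V(R)/n$. By Plancherel's identity, the integrated risk is at most $\int_{\Pi>R}\Phi^2d\nu+V(R)/n$. Since $\Phi\le L\Pi^{-\beta}$, the upper bounds follow from (2). ∎

### 4.2 Auxiliary results

Let $N$ be the largest solution of $L^2N^{-2\beta}V(N)=2dM\log N/n$, and call the common value $\epsilon^2$. Then $\log N\sim\log n/(2\beta-1)$. Put
$$\omega=\epsilon V(N)^{1/2}=LN^{-\beta}V(N),\qquad c_\beta=\frac\beta{\beta-1}\Big(\frac{2\beta-1}{2\beta}\Big)^r .$$
Since $\omega=L^{1-2r}\epsilon^{2r}(V(N)/N)^{1-r}$, equation (2) gives $c_\beta\omega\sim\psi_n$.

Define $i_0$ by $R_{i_0}\le N<R_{i_0+1}$, and set $i_\pm=i_0\pm J^2$ and $i_1=i_0+3J^2$. For large $n$ we have $i_1\le I$. We use two families of cells near the critical level:

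- $\mathcal W=\mathcal W_{i_+}$ has the levels in $(i_-,i_+]$.
- $\mathcal C$ has the levels in $(i_0-3J^2,i_1]$. On its cells, $Ne^{-3J-1}\le\Pi\le Ne^{3J}$.

The numbers $e^J$, $\ell$, $|\mathcal C|$ and $|\mathcal W_i|$ are all at most $(\log n)^{o(1)}$.

Write $\theta_Q=\mathbb EY_Q$ and $\xi_Q=Y_Q-\theta_Q$, also for symmetric sets $Q$ that are not cells. For a cell of level $i$,
$$|\theta_Q(x)|\le\phi_Q:=LR_{i-1}^{-\beta}\,\nu(Q)^{1/2}.$$
For a family $\mathcal A$ of cells of level at most $i$, the Cauchy–Schwarz inequality gives
$$\sum_{Q\in\mathcal A}\nu(Q)^{1/2}|y_Q|\le V(R_i)^{1/2}\|y\|_{\mathcal A}.\tag{4}$$
By (2), $\sum_{0\le i'\le i}V(R_{i'})^{1/2}\le CJV(R_i)^{1/2}$, and
$$J\epsilon V(R_{i_-})^{1/2}+\int_{\Pi>R_{i_+}}\Phi\,d\nu+\Big(\frac{V(R_{i_+})|\mathcal C|}n\Big)^{1/2}=o(\omega).\tag{5}$$

**The extremal problem.** The first two lemmas are deterministic.

**Lemma 1.** Fix $\varrho\ge0$ and an integer $m>d$. Let $t_0=-\varrho$, and for $k\in[m]$ let $t_k=k/m$ and $w_k=F(t_k)-F(t_{k-1})$. There are $0<\lambda_1\le\dots\le\lambda_m$ such that the functions $\gamma_k(u)=\min(u^{-\beta},\lambda_k)$ on $(0,\infty)$ satisfy
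$$\sum_{l\le k}w_l\int\gamma_l^2\le t_k+\varrho,\qquad k\in[m],\tag{6}$$
with equality if $k=m$ or $\lambda_k<\lambda_{k+1}$. Moreover, $\sum_kw_k\int\gamma_k\to c_\beta\Gamma(\varrho)$ as $m\to\infty$.

*Proof.* Let $G^{(m)}$ be the least concave majorant of the points $(t_k,F(t_k))$, $0\le k\le m$, and let $\sigma_k$ be its slope on $(t_{k-1},t_k)$. Since $F(t)=0$ for $t<1/d$ and $F(t)<F(1)=1$ for $t<1$, we have $d\ge\sigma_1\ge\dots\ge\sigma_m>0$.

Direct integration gives
$$\int\gamma_k^2=\frac{2\beta}{2\beta-1}\lambda_k^{2-1/\beta},\qquad\int\gamma_k=\frac\beta{\beta-1}\lambda_k^{1-1/\beta}.$$
Choose $\lambda_k$ so that $\int\gamma_k^2=1/\sigma_k$. Then $\int\gamma_k=c_\beta\sigma_k^{-r}$.

Let $[t_a,t_b]$ be a maximal interval on which $G^{(m)}$ is affine, with slope $\sigma$. At its endpoints $G^{(m)}=F$. Hence $\sum_{a<l\le k}w_l\le\sigma(t_k-t_a)$ for $a<k\le b$, with equality at $k=b$. Adding over such intervals proves (6) and its equality cases. It also shows that
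$$\sum_kw_k\int\gamma_k=c_\beta\int_{-\varrho}^1\big((G^{(m)})'\big)^{1-r}.$$
Finally, monotonicity of $F$ gives $F\le G^{(m)}+d/m$, so $G^{(m)}\le G_\varrho\le G^{(m)}+d/m$. By concavity the derivatives converge almost everywhere, and they are bounded by $d$. ∎

**Lemma 2.** Suppose that $0\le y_Q\le\phi_Q$ for $Q\in\mathcal W$ and that, uniformly in $b$,
$$\|y\|^2_{\mathcal W\cap\mathcal B_b}\le\epsilon^2\Big(\frac{|b|}{d\ell}+\varrho+o(1)\Big).$$
Then $\sum_{Q\in\mathcal W}\nu(Q)^{1/2}y_Q\le(\Gamma(\varrho)+o(1))\psi_n$, uniformly over such $y$.

*Proof.* Put $\mu=\nu/V(N)$ and
$$g=e^{-\beta/J}L^{-1}N^\beta\sum_{Q\in\mathcal W}y_Q\,\nu(Q)^{-1/2}\mathbf 1_Q .$$
Then $0\le g\le(\Pi/N)^{-\beta}$, and the sum to be bounded equals $e^{\beta/J}\omega\int g\,d\mu$.

Fix $m$ and let $D_k=\{s:\max_jv_j(s)\le t_k\}$. The hypothesis with all $b_j=\lceil\ell t_k\rceil$ gives $\int_{D_k}g^2d\mu\le t_k+\varrho+o(1)$.

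Define $g_*=\gamma_k(\Pi/N)$ on $D_k\setminus D_{k-1}$. There $g_*$ maximizes $z-z^2/(2\lambda_k)$ over $0\le z\le(\Pi/N)^{-\beta}$, so $g-g_*\le(g^2-g_*^2)/(2\lambda_k)$. With $\lambda_{m+1}=\infty$, summation by parts gives
$$\int(g-g_*)\,d\mu\le\sum_{k=1}^m\Big(\frac1{2\lambda_k}-\frac1{2\lambda_{k+1}}\Big)\int_{D_k}(g^2-g_*^2)\,d\mu\le o(1).$$
The last step uses (3) and the equality cases of (6). By (3) again, $\int g_*\,d\mu\to\sum_kw_k\int\gamma_k$. Now let $m\to\infty$. ∎

**The stochastic error.** The following maximal inequality is proved in Appendix A.1.

**Lemma 3.** Let $M'\ge\max(\|p\|_\infty,1/\log n)$ and $1\le T_j\le n$. Let $\mathcal A$ consist of at most $(\log n)^{1/4}$ disjoint symmetric subsets of $H_{R_I}\cap\prod_j[-T_j,T_j]$ of positive measure. Suppose either that $S=\mathbb R^d$ and $\mathcal N=\prod_jT_j$, or that $S$ is covered by $\mathcal N\ge1$ boxes with sides $1/T_j$. For fixed $A$, all $n\ge n_0(A,d)$ and $0\le z\le A\log n$,
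$$\mathbb P\Big(\sup_{x\in S}\|\xi(x)\|^2_{\mathcal A}>\frac{2M'z}n\Big)\le\mathcal N\exp\big(-z+\sqrt{\log n}\big).$$

We always take $M'=M_p:=\|p\|_\infty+1/J$. Apply the lemma with $T_j=n$ and $z=(2q+d+2)\log n$ to each $\mathcal W_i$, to $\{H_1\}$ and to $\{H_{\sqrt n}\}$. Together with the bias bound of Theorem 1(a), this gives an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le n^{-2q}$ on which $\|\widehat f_{n,H_{\sqrt n}}-p\|_\infty\le1/J$ and, for all $x$,
$$|\xi_{H_1}(x)|+\max_{i\le I}\|\xi(x)\|_{\mathcal W_i}\le C\epsilon,\qquad M_p+\frac1J\le\widehat M\le M+\frac4J.\tag{7}$$

Call a cell $Q\in\mathcal C$ *active* at $x$ if $|\theta_Q(x)|>n^{-1/2}$. Let $a(x)$ be the coordinatewise maximum of the shapes of the active cells, with $a(x)=0$ if there are none. This vector is not random, and
$$\|\theta(x)\|^2_{\mathcal C\setminus\mathcal B_{a(x)}}\le|\mathcal C|/n.\tag{8}$$
So the signal at $x$ is essentially confined to $\mathcal B_{a(x)}$. The next lemma shows that the noise is negligible on that same family, simultaneously for all $x$.

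**Lemma 4.** There is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le e^{-\sqrt{\log n}}$ on which, for all $x$ and $b$,
$$\max\Big\{\|\xi(x)\|^2_{\mathcal C\cap\mathcal B_b},\ \|Y(x)\|^2_{\mathcal C\cap\mathcal B_b\setminus\mathcal B_{a(x)}}\Big\}\le\frac{2M_p\log N}n\cdot\frac{|(b-a(x))_+|+d+2}\ell.\tag{9}$$

*Proof.* We first recall a Plancherel–Pólya inequality. Let $\zeta\in L^2$ have spectrum in $\prod_j[-T_j,T_j]$, and tile $\mathbb R^d$ by boxes $B$ with sides $1/T_j$. Then
$$\sum_B\sup_B|\zeta|^2\le4^d\|\zeta\|_2^2\prod_jT_j.\tag{10}$$
Indeed, on an interval of length $1/T$ we have $\sup|f|^2\le2T\int(|f|^2+T^{-2}|f'|^2)$. Apply this in each coordinate, sum over $B$, and use Plancherel's identity.

*Location of the active points.* Let $Q\in\mathcal C$ have shape $k$, and put $\bar\Phi=\sup_Q\Phi$. Split $Q$ into at most $n_1=(C\log n)^d$ dyadic pieces $D$, on each of which $T_j/2\le\max(1,|s_j|)<T_j$ for all $j$. Put $\zeta_D(x)=\int_D\widehat p(s)e^{-\mathrm is^\top x}d\nu$. Then $\prod_jT_j\le2^dNe^{3J}$ and $\|\zeta_D\|_2^2\le\bar\Phi^2\prod_jT_j$.

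Since $|\theta_Q|\le\nu(Q)^{1/2}\bar\Phi$, activity of $Q$ at $x$ implies
$$\Big|\sum_D\zeta_D(x)\Big|=\nu(Q)^{1/2}|\theta_Q(x)|\ge\frac{\theta_Q(x)^2}{\bar\Phi}>\frac1{n\bar\Phi}.$$
So $|\zeta_D(x)|>1/(n_1n\bar\Phi)$ for some $D$. By (10), the number of boxes in which this can happen is at most
$$4^dn_1^2\Big(n\bar\Phi^2\prod_jT_j\Big)^2\le(\log n)^C,$$
because $\bar\Phi\le e^{CJ}N^{-\beta}$ and $nN^{1-2\beta}\le C\log n$. The $j$th side of each box is $1/T_j\le e^{3J+1}N^{-(k_j-1)/\ell}$.

Now fix $a\ne0$ and let $S_a=\{x:a(x)=a\}$. For each $j$, every $x\in S_a$ has an active cell with $k_j=a_j$. Hence the projection of $S_a$ on the $j$th axis is covered by $(\log n)^C$ intervals of length $N^{-(a_j-1)/\ell}$.

*Noise on these sets.* The cells of $\mathcal C\cap\mathcal B_b$ lie in $\prod_j[-T_j,T_j]$, where now $T_j=(Ne^{3J})^{b_j/\ell}$. Lemma 3 therefore applies to $S_a$ with
$$\mathcal N\le(\log n)^CN^{(|(b-a)_+|+d)/\ell}.$$
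For $a=0$ the same bound holds with $S=\mathbb R^d$. Take $z=(|(b-a)_+|+d+1)\log N/\ell$. Summed over all pairs $(a,b)$, the failure probability is at most
$$(\log n)^CN^{-1/\ell}e^{\sqrt{\log n}}\le e^{-\sqrt{\log n}}.$$
This proves the bound for $\xi$, with $d+1$ in place of $d+2$. By (8), replacing $\xi$ by $Y$ outside $\mathcal B_{a(x)}$ increases the squared norm by at most $C\sqrt{|\mathcal C|\log n}/n$. This is $o(M_p\log N/(n\ell))$. ∎

**Least favourable densities.** The last lemma supplies both uniform lower bounds.

**Lemma 5.** Let $q=0$ or $q\ge1$, let $\varrho=q/(2d)$, and fix $0<\eta<1/5$. There are a fixed $p_0\in\mathcal P$ with $\widehat p_0$ compactly supported, a fixed cube $\mathcal Y$, and for large $n$ densities $p_y\in\mathcal P$, $y\in\mathcal Y$, such that
$$p_y(y)-p_0(y)\ge(1-4\eta)\Gamma(\varrho)\psi_n .$$
Let $P_0$ and $P_y$ be the corresponding laws of the sample, and let $\bar P$ be the uniform mixture of the $P_y$.

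(i) If $q=0$, the total variation distance between $\bar P$ and $P_0$ tends to zero.

(ii) If $q\ge1$, then $\bar P(E)\le o(1)+\big(N^{q/2-c}P_0(E)\big)^{1/2}$ for all events $E$.

*Proof. Step 1: construction.* Choose $p\in\mathcal P$ with $\|p\|_\infty>(1-\eta)M$, and convolve it with a narrow product Fejér kernel to get $p_0$. Then $|\widehat p_0|\le|\widehat p|$, $\widehat p_0$ has compact support, and $(1-\eta)M<\|p_0\|_\infty<M$. The last inequality is strict because the maximum is attained, $p$ vanishes at infinity, and the kernel is positive almost everywhere. Let $\mathcal Y$ be a cube of side less than one on which $p_0\ge(1-\eta)M$.

Take $m\ge d/\eta$ in Lemma 1. For $j\in[d]$ and $k\in[m]$, put
$$\Delta_{jk}=\Big\{v\in\Delta:\ \min_lv_l>0,\ \ v_j>v_l\text{ for }l\ne j,\ \ \frac{k-1}m<v_j\le\frac km\Big\}.$$
These sets are disjoint, $\Delta_{j1}$ is empty, and $\mathbb P(U\in\Delta_{jk})=w_k/d$.

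Choose smooth $\chi_{jk}:\Delta\to[0,1]$ with compact support in $\Delta_{jk}$, and smooth $0\le\tilde\gamma_k\le\gamma_k$ with compact support in $(0,\infty)$. For a large fixed $m$, Lemma 1 allows us to do this with
$$\sum_{j,k}\mathbb E\chi_{jk}(U)\int\tilde\gamma_k\ge(1-\eta)c_\beta\Gamma(\varrho).$$
Define
$$h_{jk}=(1-\eta)LN^{-\beta}\,\tilde\gamma_k(\Pi/N)\,\chi_{jk}(v),\qquad h=\sum_{j,k}h_{jk},$$
$$g_y=K_h(\cdot-y)/M,\qquad p_y=p_0(1+g_y).$$

The $h_{jk}$ are smooth and even, with disjoint supports of measure $O(V(N))$. On the support of $h_{jk}$,
$$\min_l|s_l|\ge N^c,\qquad|s_j|\ge N^{(k-1)/m+c},\qquad|\partial_lh_{jk}|\le CN^{-\beta}/|s_l|.\tag{11}$$
Let $h'$ be any partial sum of the $h_{jk}$. The Fourier transform of $p_0K_{h'}(\cdot-y)$ at $s$ is
$$e^{\mathrm is^\top y}\int h'(s-u)e^{-\mathrm iu^\top y}\widehat p_0(u)\,d\nu(u)=e^{\mathrm is^\top y}\big\{p_0(y)h'(s)+O(N^{-\beta-c})\big\}.\tag{12}$$
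It vanishes unless $s$ is within a bounded distance of the support of $h$. In particular it vanishes at $0$, so $p_y$ integrates to one.

On that neighbourhood of the support, $\widehat p_0=0$ and $\Phi=(1+o(1))L\Pi^{-\beta}\asymp N^{-\beta}$. Since $h\le(1-\eta)L\Pi^{-\beta}$ and $p_0(y)\le M$, equation (12) shows that $p_y$ satisfies (1). Also $\|g_y\|_\infty=O(N^{-\beta}V(N))\to0$, so $0\le p_y\le M$. Thus $p_y\in\mathcal P$. By (3),
$$p_y(y)-p_0(y)=\frac{p_0(y)}M\int h\,d\nu\ge\big((1-\eta)^3c_\beta\Gamma(\varrho)+o(1)\big)LN^{-\beta}V(N).\tag{13}$$
So far we have used only $N\to\infty$. With our choice of $N$, (13) gives the stated separation.

*Step 2: energies and overlaps.* Write $\langle f,g\rangle=\int fgp_0$. For partial sums $h'$ and $h''$, equation (12) gives
$$\big\langle K_{h'}(\cdot-y),K_{h''}(\cdot-y')\big\rangle=p_0(y)\int h'h''\cos\big(s^\top(y-y')\big)\,d\nu+O(N^{-c}\epsilon^2).\tag{14}$$
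For $\kappa\in[m]^d$, put $h^\kappa=\sum_j\sum_{k\le\kappa_j}h_{jk}$ and $g_y^\kappa=K_{h^\kappa}(\cdot-y)/M$. Put also
$$e_\kappa(y)=\frac{np_0(y)}{M^2}\int(h^\kappa)^2d\nu,\qquad\varsigma_\kappa=\sum_j\frac{\kappa_j-1}m .$$
By (14), both $n\langle g_y,g_y^\kappa\rangle$ and $n\langle g_y^\kappa,g_y^\kappa\rangle$ equal $e_\kappa(y)+o(1)$. By (3) and $n\epsilon^2=2dM\log N$,
$$\frac{e_\kappa(y)}{2\log N}\le(1-\eta)^2\sum_j\sum_{k\le\kappa_j}w_k\int\gamma_k^2+o(1)\le(1-\eta)\Big(\varsigma_\kappa+\frac q2\Big)+o(1).\tag{15}$$
For the second inequality, the inner sum is zero if $t_{\kappa_j}<1/d$. Otherwise we use (6) and $(1-\eta)t_{\kappa_j}\le t_{\kappa_j}-1/m$.

Given $y,y'\in\mathcal Y$, let $\kappa_j$ be the largest $k\in[m]$ with $|y_j-y_j'|<N^{-(k-1)/m}$. For independent uniform $y,y'$, each value $\kappa$ has probability at most $CN^{-\varsigma_\kappa}$. If $k>\kappa_j$, integration by parts in $s_j$ and (11) give
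$$\Big|\int h_{jk}^2\cos\big(s^\top(y-y')\big)\,d\nu\Big|\le\frac{\int|\partial_j(h_{jk}^2)|\,d\nu}{|y_j-y'_j|}\le CN^{-c}\epsilon^2 .$$
For this $\kappa$, (14) therefore yields
$$n\langle g_y-g_y^\kappa,g_{y'}\rangle=o(1).\tag{16}$$

*Step 3: truncated second moment.* Let $\Lambda_y=\prod_l(1+g_y(X_l))$, and let
$$E_y=\Big\{\sum_lg_y^\kappa(X_l)\le e_\kappa(y)+(\log n)^{2/3}\text{ for all }\kappa\in[m]^d\Big\}.$$
Under $P_y$ each sum has mean $e_\kappa(y)+o(1)$ and variance $O(\log n)$. So $P_y(E_y)\to1$ uniformly in $y$. Let $\Lambda$ be the average of $\Lambda_y\mathbf 1_{E_y}$ over $\mathcal Y$. Then $\mathbb E_0\Lambda\to1$.

Fix $y,y'$ with their associated $\kappa$. If $\kappa=(1,\dots,1)$, then $g_y^\kappa=0$, and (16) gives
$$\mathbb E_0\Lambda_y\Lambda_{y'}=(1+\langle g_y,g_{y'}\rangle)^n=1+o(1).$$
For any other $\kappa$, the definition of $E_y$ gives
$$\mathbb E_0\Lambda_y\Lambda_{y'}\mathbf 1_{E_y}\le e^{e_\kappa(y)+(\log n)^{2/3}}\Big(\int p_0(1+g_y)(1+g_{y'})e^{-g_y^\kappa}\Big)^n .$$
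Expand the integrand. The linear terms integrate to zero by (12), so the integral is
$$1+\langle g_y-g_y^\kappa,g_{y'}\rangle-\langle g_y,g_y^\kappa\rangle+\tfrac12\langle g_y^\kappa,g_y^\kappa\rangle+O(\omega\epsilon^2)=1-\frac{e_\kappa(y)+o(1)}{2n}.$$
By (15), the expectation is at most $N^{(1-\eta)(\varsigma_\kappa+q/2)+o(1)}$. Here $\varsigma_\kappa\ge1/m$, so averaging over $y,y'$ gives
$$\mathbb E_0\Lambda^2\le1+o(1)+N^{q/2-\eta/m+o(1)}.$$

We have $d\bar P/dP_0\ge\Lambda$, and the difference has $P_0$-mean $o(1)$. If $q=0$, then $\Lambda\to1$ in $L^2(P_0)$, which proves (i). If $q\ge1$, then (ii) follows from $\bar P(E)\le o(1)+\mathbb E_0\Lambda\mathbf 1_E$ and the Cauchy–Schwarz inequality. ∎

### 4.3 Proof of Theorem 2

**Lower bound.** Use Lemma 5(i), and put $D=(1-4\eta)\Gamma(0)\psi_n$. For any estimator $\bar f$, let $Z=\min(\|\bar f-p_0\|_\infty,D)$. Then $\|\bar f-p_y\|_\infty\ge D-Z$ for every $y$, so
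$$2\mathcal R_q(\bar f)\ge2\mathcal R_1(\bar f)\ge\mathbb E_0Z+\mathbb E_{\bar P}(D-Z)\ge(1-o(1))D .$$
Let $\eta\to0$.

**Upper bound.** For $a\in\{0,\dots,\ell\}^d$, define
$$f_a(x)=\widehat f_{n,H_{R_{i_-}}}(x)+\sum_{Q\in\mathcal W\cap\mathcal B_a}\widehat f_{n,Q}(x).$$
Call $a$ *admissible at $x$* if
$$\|Y(x)\|^2_{\mathcal W\cap\mathcal B_b\setminus\mathcal B_a}\le\epsilon^2\Big(\frac{|(b-a)_+|}{d\ell}+J^{-1/2}\Big)\quad\text{for all }b,\tag{17}$$
$$\big\|(|Y(x)|-\phi)_+\big\|_{\mathcal W\cap\mathcal B_a}\le\epsilon e^{-J}.\tag{18}$$
Let $f_n^*(x)$ be the midpoint of the smallest and largest values of $f_a(x)$ over admissible $a$. If no $a$ is admissible, put $f_n^*(x)=f_0(x)$.

Work on $\Omega_0\cap\Omega_1$. The vector $a(x)$ satisfies (17) by (9) and $M_p\le M+1/J$. It satisfies (18) because $|\theta_Q|\le\phi_Q$ and, by (9),
$$\|\xi(x)\|_{\mathcal C\cap\mathcal B_{a(x)}}\le C\epsilon e^{-2J}.\tag{19}$$
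The error $f_{a(x)}(x)-p(x)$ has four parts: the noise at levels up to $i_-$, the noise on $\mathcal W\cap\mathcal B_{a(x)}$, the signal on $\mathcal W\setminus\mathcal B_{a(x)}$, and the signal above level $i_+$. By (4), (5), (7), (8) and (19), each is $o(\omega)$.

Next let $a$ and $a'$ be admissible at $x$. Put $y_Q=\min(|Y_Q(x)|,\phi_Q)$ if $Q\in\mathcal W$ lies in exactly one of $\mathcal B_a$ and $\mathcal B_{a'}$, and $y_Q=0$ otherwise. We have $\mathcal B_b\cap\mathcal B_a=\mathcal B_{b\wedge a}$ and, coordinate by coordinate,
$$(b\wedge a-a')_++(b\wedge a'-a)_+\le b .$$
Two applications of (17) therefore give
$$\|y\|^2_{\mathcal W\cap\mathcal B_b}\le\epsilon^2\Big(\frac{|b|}{d\ell}+2J^{-1/2}\Big).$$
By (4), (18) and Lemma 2,
$$|f_a(x)-f_{a'}(x)|\le\sum_{Q\in\mathcal W}\nu(Q)^{1/2}y_Q+2\epsilon e^{-J}V(R_{i_+})^{1/2}\le(\Gamma(0)+o(1))\psi_n .$$
The admissible values thus span an interval of at most this length, and one of them is within $o(\omega)$ of $p(x)$. Hence $\|f_n^*-p\|_\infty\le(\frac12\Gamma(0)+o(1))\psi_n$ on $\Omega_0\cap\Omega_1$.

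On $\Omega_0\setminus\Omega_1$, every $f_a$ has error at most
$$CJ\epsilon V(R_{i_+})^{1/2}+\int_{\Pi>R_{i_-}}\Phi\,d\nu\le e^{CJ}\omega,$$
and this event has probability at most $e^{-\sqrt{\log n}}$. On $\Omega_0^c$ the error is at most $V(R_I)+M\le n$. Both events contribute $o(\omega^q)$ to the $q$th moment. ∎

### 4.4 Proof of Theorem 3

**Upper bound in (a).** Compare $\widehat b=\widehat b_i(x)$ with the competitors $b\vee\widehat b$ and $b\wedge\widehat b$. For every $b$, this gives
$$\|Y(x)\|^2_{\mathcal W_i\cap\mathcal B_b\setminus\mathcal B_{\widehat b}}\le\operatorname{pen}_i(b\vee\widehat b)-\operatorname{pen}_i(\widehat b)\le\operatorname{pen}_i(b),\tag{20}$$
$$\|Y(x)\|^2_{\mathcal W_i\cap\mathcal B_{\widehat b}\setminus\mathcal B_b}\ge\operatorname{pen}_i(\widehat b)-\operatorname{pen}_i(b\wedge\widehat b).\tag{21}$$
By Fourier inversion,
$$\widetilde f_n(x)-p(x)=V(1)^{1/2}\xi_{H_1}(x)+\sum_{Q\text{ kept}}\nu(Q)^{1/2}\xi_Q(x)-\sum_{Q\text{ discarded}}\nu(Q)^{1/2}\theta_Q(x).\tag{22}$$

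*Step 1: a rough bound.* Work on $\Omega_0$. By (20) with $b=(\ell,\dots,\ell)$, the norm of $Y(x)$ over the discarded cells of any one level $i\le I$ is at most $C\epsilon$. By (7), the same holds for $\theta(x)$. Hence, by (4), the absolute values of the terms in (22) from $H_1$ and from levels up to $i$ sum to at most
$$CJ\epsilon V(R_i)^{1/2}.\tag{23}$$
By (5), the levels up to $i_-$ contribute $o(\omega)$. So do the discarded cells above level $i_+$.

*Step 2: high levels.* For $i_1<i\le I$, let $\Xi_i$ be the event that $\Omega_0$ holds and $\widehat b_i(x)\ne0$ for some $x$. On $\Xi_i$, take such an $x$, and put $b=\widehat b_i(x)$ and $z=(|b|/\ell+q/2)\log R_i$. Comparing with the zero vector in (21) and using (7), we get
$$\|Y(x)\|_{\mathcal W_i\cap\mathcal B_b}\ge\sqrt{2(M_p+1/J)z/n}\ge\sqrt{2M_pz/n}+c\epsilon/J .$$
On the other hand,
$$\|\theta(x)\|^2_{\mathcal W_i}\le\int_{\Pi>R_{i_+}}\Phi^2d\nu\le Ce^{-J}\epsilon^2 .$$
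So $\|\xi(x)\|^2_{\mathcal W_i\cap\mathcal B_b}>2M_pz/n$. Lemma 3 with $T_j=R_i^{b_j/\ell}$, and a union bound over $b$, give
$$\mathbb P(\Xi_i)\le n^{o(1)}R_i^{-q/2}.$$

If $i$ is the largest index for which $\Xi_i$ occurs, no cell above level $i$ is kept anywhere. By (23), the uniform error is then at most $CJ\epsilon V(R_i)^{1/2}$. The contribution of $\Xi=\bigcup_i\Xi_i$ to the $q$th moment is therefore at most
$$\sum_{i_1<i\le I}(CJ\epsilon)^q\,n^{o(1)}\big(V(R_i)/R_i\big)^{q/2}=n^{-q/2+o(1)}=o(\omega^q).$$
On $\Omega_0\setminus\Xi$, the bound (23) with $i=i_1$ shows that the error is at most $e^{CJ}\omega$. As in Section 4.3, $\Omega_1^c$ and $\Omega_0^c$ then contribute $o(\omega^q)$. From now on, work on $(\Omega_0\cap\Omega_1)\setminus\Xi$, fix $x$, and write $a=a(x)$.

*Step 3: kept cells.* A kept cell of level above $i_-$ is selected by a window $\mathcal W_i$ with $i_-<i\le i_1$, and these windows lie in $\mathcal C$. For such an $i$, put $D=|(\widehat b_i(x)-a)_+|$. By (21) with $b=a$, and by (9),
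$$D\,\widehat M\log R_i\le(D+d+2)\,M_p\log N .$$
Since $\log R_i\ge\log N-J-1$, (7) gives $\widehat M\log R_i-M_p\log N\ge\log N/(2J)$. Hence $D\le CJ$. Using (9) again,
$$\|\xi(x)\|^2_{\mathcal C\cap\mathcal B_{\widehat b_i(x)}}\le CJ\epsilon^2/\ell .$$
There are $4J^2$ such windows. By (4), the kept cells above level $i_-$ contribute at most
$$CV(R_{i_1})^{1/2}\big(J^3\epsilon^2/\ell\big)^{1/2}\le CJ^{3/2}e^{-J/2}\omega=o(\omega).$$

*Step 4: discarded cells of $\mathcal W$.* Those outside $\mathcal B_a$ contribute $o(\omega)$, by (4), (5) and (8). Put $y_Q=|\theta_Q(x)|\le\phi_Q$ for discarded $Q\in\mathcal W\cap\mathcal B_a$, and $y_Q=0$ otherwise. These cells lie outside $\mathcal B_{\widehat b_{i_+}(x)}$, so (19) and (20) give
$$\|y\|^2_{\mathcal W\cap\mathcal B_b}\le\Big(\operatorname{pen}_{i_+}(b)^{1/2}+C\epsilon e^{-2J}\Big)^2\le\epsilon^2\Big(\frac{|b|}{d\ell}+\frac q{2d}+o(1)\Big).$$
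Lemma 2 bounds their contribution by $(\Gamma(q/(2d))+o(1))\psi_n$. All terms in (22) are now accounted for, which proves the upper bound.

**Proof of (b).** Take $p_0$ from Lemma 5(ii). Since $\widehat p_0$ has compact support, $p_0$ belongs to a class of every order $\beta'>1$. The exponent $r$ tends to $1/2$ as $\beta'\to\infty$, so the hypothesis gives
$$\mathbb E_0\|\bar f_n-p_0\|_\infty^q\le n^{-q/2+o(1)}.$$
Let $E=\{\|\bar f_n-p_0\|_\infty>\eta\Gamma(\varrho)\psi_n\}$, where $\varrho=q/(2d)$. By Markov's inequality,
$$P_0(E)\le n^{-q(1/2-r)+o(1)}=N^{-q/2+o(1)}.$$
Lemma 5(ii) gives $\bar P(E)\to0$. Outside $E$, we have $\|\bar f_n-p_y\|_\infty\ge(1-5\eta)\Gamma(\varrho)\psi_n$ for every $y$. Averaging over $y$ and letting $\eta\to0$ proves (b).

By the upper bound, $\widetilde f_n$ satisfies the hypothesis of (b). This completes the proof of (a). ∎

## 5. Discussion

Under the product condition (1), the dimension affects only logarithms and constants in the minimax risks. For uniform loss these constants are now exact, both when the class is known and when it is not.

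Some limits should be stated. The dimension is fixed, and our remainder terms vanish very slowly, so we make no finite-sample claim for Algorithm 1. For pointwise and integrated loss we obtain exact orders but not constants. We have not changed the supersmooth part of Ho and Walker's Theorem 1, whose rate is already parametric up to logarithms. Extending the exact constants to their deconvolution and regression models remains to be done.

## Appendix A. Proofs of remaining results

### A.1 Proof of Lemma 3

We may assume $z\ge\sqrt{\log n}$, since otherwise the bound exceeds one. Put $\delta=1/\log n$, $\tau=\sqrt{2M'z/n}$ and $\lambda=2z/\tau$.

The unit sphere of $\mathbb R^{\mathcal A}$ has a $\delta$-net of size at most $(3/\delta)^{|\mathcal A|}=e^{o(\sqrt{\log n})}$. It therefore suffices to show, for each unit vector $(u_Q)$ and $Z=\sum_Qu_Q\xi_Q$, that
$$\mathbb P\Big(\sup_S|Z|>(1-\delta)\tau\Big)\le(\log n)^C\mathcal Ne^{-z}.\tag{24}$$

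Let $h=\sum_Qu_Q\nu(Q)^{-1/2}\mathbf 1_Q$. Then $Z(x)$ is the centred average of the variables $K_h(x-X_l)$. We have $\|K_h\|_2=1$ and $\|K_h\|_\infty\le V(R_I)^{1/2}$. By the choice of $I$, $\lambda\|K_h\|_\infty/n\le\delta$ for large $n$. The function $\sigma^2=K_h^2*p$ satisfies $\sigma^2\le M'$ and $\int\sigma^2=1$.

Since $e^t\le1+t+(1+\delta)t^2/2$ for $|t|\le\delta$,
$$\mathbb Ee^{\pm\lambda Z(x)}\le\exp\big((1+\delta)z\,\sigma^2(x)/M'\big).\tag{25}$$
By convexity of the exponential and $\delta z\le A$,
$$\mathbb E\int\big(\cosh\lambda Z(x)-1\big)\,dx\le\int\frac{\sigma^2(x)}{M'}e^{(1+\delta)z}\,dx\le Ce^z\log n.\tag{26}$$

*The case $S=\mathbb R^d$.* The function $Z$ vanishes at infinity and has spectrum in $\prod_j[-T_j,T_j]$. Bernstein's inequality for band-limited functions states that $\|\partial_jZ\|_\infty\le T_j\|Z\|_\infty$. So $|Z|\ge(1-\delta)\|Z\|_\infty$ on a box of volume $(2\delta/d)^d/\prod_jT_j$. If $\|Z\|_\infty>(1-\delta)\tau$, the random integral in (26) is thus at least $c\delta^de^{2z}/\prod_jT_j$. Markov's inequality gives (24).

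*The case of a covered set.* Apply the first case with $z+d\log n$ in place of $z$. Outside an event of probability $(\log n)^Ce^{-z}$, we get $\|Z\|_\infty\le C\tau\sqrt{\log n}$. Place a grid of mesh $\delta^2/T_j$ in each covering box, using at most $C\mathcal N\delta^{-2d}$ points in total. By Bernstein's inequality, moving to the nearest grid point changes $Z$ by at most $d\delta^2\|Z\|_\infty\le\delta\tau$. At each grid point, (25) gives
$$\mathbb P\big(|Z(x)|>(1-2\delta)\tau\big)\le2e^{(1+\delta)z-2(1-2\delta)z}\le Ce^{-z}.$$
A union bound proves (24). ∎

### A.2 Proof of the lower bounds in Theorem 1

**Pointwise loss.** Use Step 1 of Lemma 5 with $q=0$, but with $N^{2\beta-1}=n(\log n)^{d-1}$. Fix $y\in\mathcal Y$. Then
$$n\chi^2(p_y,p_0)=n\int p_0g_y^2\le CnN^{-2\beta}V(N)\le C,$$
so $\chi^2(P_y,P_0)$ is bounded. By (13), $p_y(y)-p_0(y)\ge cn^{-r}(\log n)^{(1-r)(d-1)}$. Two hypotheses with bounded $\chi^2$ divergence force a squared risk of at least a constant times their squared separation (Tsybakov, 2009, Theorem 2.2). This proves the bound at $y$, and the class is translation invariant.

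**Integrated loss.** Take the same $p_0$, with $\widehat p_0$ supported in $[-b,b]^d$ and $b\ge1$. Let $R^{2\beta}=n$ and $\mathcal S=H_R\cap\{3bk:k\in\{1,2,\dots\}^d\}$, so that $|\mathcal S|\asymp V(R)$. For $\sigma\in\{-1,1\}^{\mathcal S}$, put
$$p_\sigma(x)=p_0(x)\Big(1+\alpha\sum_{s\in\mathcal S}\sigma_s\cos(s^\top x)\Big),\qquad\alpha=c_0R^{-\beta}=c_0n^{-1/2}.$$

Since $\beta>1$, we have $\alpha|\mathcal S|\to0$, so $0\le p_\sigma\le M$ for large $n$. The functions $\widehat p_0$ and $\widehat p_0(\cdot\pm s)$, $s\in\mathcal S$, have disjoint supports, and $\Phi\ge cR^{-\beta}$ on the shifted supports. Hence $p_\sigma\in\mathcal P$ for small $c_0$.

The functions $p_0(x)\cos(s^\top x)$ are orthogonal, with squared norm $\|p_0\|_2^2/2$. So $\|p_\sigma-p_{\sigma'}\|_2^2$ is $2\alpha^2\|p_0\|_2^2$ times the Hamming distance. Changing one sign gives a one-observation $\chi^2$ divergence of at most $8\alpha^2$, so the divergence between the sample laws is bounded. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\sigma$ has maximal expected Hamming loss at least $c|\mathcal S|$. The integrated risk is therefore at least
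$$c\alpha^2|\mathcal S|\asymp n^{-1+\frac1{2\beta}}(\log n)^{d-1}.\qquad∎$$
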